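\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{fullpage}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\sharpCQA}[1]{\mathsf{\sharp CERTAINTY}({#1})}
\newcommand{\FP}{\mathbf{FP}}
\newcommand{\sharpP}{\sharp\mathbf{P}}
\newcommand{\skBCQ}{\mathsf{skBCQ}}
\newcommand{\db}{\mathbf{db}}
\newcommand{\rep}{\mathbf{r}}
\newcommand{\locrep}{\mathbf{s}}
\newcommand{\block}[2]{\mathbf{b}({#1},{#2})}
\newcommand{\vars}[1]{\mathsf{vars}({#1})}
\newcommand{\card}[1]{|{#1}|}
\newcommand{\defeq}{\mathrel{\mathop:}=}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}
\title{A Direct Proof of the Dichotomy for Counting Database Repairs that Satisfy Simple-Key Conjunctive Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
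\begin{document}
\maketitle

\begin{abstract}
Let $q$ be a Boolean conjunctive query, possibly with self-joins and constants, in which every primary key is a single attribute.
A theorem of Maslowski and Wijsen states that counting the repairs that satisfy~$q$ is in $\FP$ or $\sharpP$-hard under Turing reductions, and that one can decide which.
In this note, we give a short proof in which one reduction handles all hard queries, and whose only imported result is the $\sharpP$-hardness of the permanent.
\end{abstract}

\section{The Detour}

The existing proof of~\cite[Theorem~3]{MW14}, as corrected by Wijsen~\cite{W19}, passes through two other dichotomies.
It encodes the query in a single relation with a composite key, and classifies the encoded query by~\cite[Lemma~8]{MW14}.
In the hard case, it then turns a failing run of the function IsEasy on the encoded query into a failing run of the function IsSafe on a self-join-free query.
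That query is hard by the dichotomy of~\cite{MW13}, and a last reduction leads back to the original query.

The proof given here needs neither dichotomy, neither function, and no encoding.
It uses only Valiant's theorem~\cite{V79}: \emph{counting the perfect matchings of a bipartite graph (equivalently, computing the permanent of a $0$-$1$ matrix) is $\sharpP$-hard under polynomial-time Turing reductions.}
The idea can be seen on a query with two atoms.

\begin{example}\label{ex:idea}
Let $q=\{R(\underline{x},y)$, $S(\underline{y},0)\}$, and let $(U,V,E)$ be a bipartite graph with $\card{U}=\card{V}=n$.
Take a fact $R(\underline{u},v)$ for every edge $(u,v)$, and $t$ facts $S(\underline{v},0),\dots,S(\underline{v},t-1)$ for every $v\in V$.
Each edge offers one way to satisfy~$q$, so the repairs that falsify $q$ can be counted by inclusion-exclusion over sets $M$ of edges.
If $M$ uses a vertex of $U$ twice, its term is zero, because of the key of~$R$.
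If $M$ misses a vertex of~$V$, its term has a factor~$t$.
The count is therefore a polynomial in $t$ whose constant term is $(-1)^n$ times the number of perfect matchings.
For the graph $K_{2,2}$, this polynomial is $2t(t-1)+2(t-1)^2$.
\qed
\end{example}

Our contribution is Lemma~\ref{lem:hard}, which shows that this one computation works for every hard query, with no list of basic hard queries and no reductions between queries.
The other ingredients come from earlier work.
Complex atoms, minimal queries, and the tractability boundary itself are due to Maslowski and Wijsen~\cite{MW13,MW14,W19}.
Tagging constants with variables, and then undoing an automorphism, is the technique of~\cite[Lemma~2]{MW14} and~\cite[Lemma~1]{W19}.
Our Lemma~\ref{lem:easy} is a compact version, for the unencoded query, of the tractability argument behind IsEasy and~\cite[Lemma~5]{MW14}.
Two further ideas come from probabilistic databases: deriving the hardness of particular two-atom queries from the permanent by interpolation (see~\cite{DS07}), and inclusion-exclusion over the components of a query~\cite{DS12}.
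The dichotomy of~\cite{MW13} also covers self-join-free queries with composite keys, which lie outside the theorem proved here.

\section{The Shortcut}

A \emph{term} is a variable or a constant.
All relation names are \emph{simple-key}: an atom has the form $R(\underline{s},s_1,\dots,s_m)$ with $m\geq 0$, and the term $s$ is its \emph{key}.
Two atoms are \emph{key-equal} if they have the same relation name and the same key.
A \emph{fact} is an atom without variables, and a \emph{database} is a finite set of facts.
Its \emph{blocks} are its classes of key-equal facts, and it is \emph{consistent} if all blocks are singletons.
A \emph{repair} is a subset that contains exactly one fact of each block.

A \emph{query} is a finite set of atoms, and $\skBCQ$ denotes the class of all queries.
Substitutions map variables to terms, valuations map variables to constants, and both leave constants unchanged.
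We write $\rep\models q$ if $\theta(q)\subseteq\rep$ for some valuation~$\theta$.
For fixed $q$, the problem $\sharpCQA{q}$ asks for the number of repairs $\rep$ of a given database with $\rep\models q$.
Hardness always refers to polynomial-time Turing reductions.

\begin{definition}
A query $q$ is \emph{minimal} if its atoms are pairwise not key-equal, and every substitution $\sigma$ with $\sigma(q)\subseteq q$ satisfies $\sigma(q)=q$.
An atom of $q$ is \emph{complex} if one of its non-key positions holds a constant, or a variable that occurs at least twice in~$q$ (possibly within the same atom).
\end{definition}

\begin{definition}
The \emph{anchored} terms of $q$ form the smallest set such that
\begin{itemize}
\item every constant is anchored; and
\item if the key of an atom of $q$ is anchored, then so are all terms of that atom.
\end{itemize}
The other variables of $q$ are \emph{loose}.
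Thus, an atom that contains a loose variable has a loose key.
A \emph{clash} is a pair of complex atoms that have different keys and share a loose variable.
\end{definition}

\begin{example}
The query $\{R(\underline{x},y)$, $S(\underline{y})\}$ has no clash, because its second atom is not complex.
The query of Example~\ref{ex:idea} has a clash, and so do $\{R(\underline{x},y)$, $R(\underline{y},x)\}$ and $\{R(\underline{x},z)$, $S(\underline{y},z)\}$.
Adding $T(\underline{0},z)$ to the last query anchors $z$ and removes the clash.
The query $\{R(\underline{x},z)$, $R(\underline{y},z)\}$ has a clash but is not minimal; it is equivalent to $\{R(\underline{x},z)\}$.
\qed
\end{example}

\begin{lemma}\label{lem:hard}
If a minimal query $q\in\skBCQ$ has a clash, then $\sharpCQA{q}$ is $\sharpP$-hard.
\end{lemma}
\begin{proof}
Let $F,G$ be a clash, let $x$ and $y$ be the keys of $F$ and $G$, and let $z$ be a loose variable that occurs in both atoms.
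Then $x$ and $y$ are distinct loose variables.
By symmetry, we may assume $z\neq x$.
Let $\Gamma$ be the graph on the loose variables in which two variables are adjacent if they occur in a common atom.
Let $X$ be the connected component of $x$ in $\Gamma-y$, and $Y$ that of $y$ in $\Gamma-x$.
These sets may overlap, but
$$x\in X\setminus Y,\qquad y\in Y\setminus X,\qquad z\in Y.$$
The last membership holds because $z\neq x$, and $z$ is equal or adjacent to~$y$.

\step{The database.}
Let $(U,V,E)$, with $E\subseteq U\times V$, be a bipartite graph whose perfect matchings we wish to count.
We may assume that $\card{U}=\card{V}=n\geq 1$ and that no vertex is isolated.
For every edge $e=(u,v)$, define a valuation $\theta_e$ over $\vars{q}$ by
$$\theta_e(w)\defeq
\begin{cases}
\langle w,u,v\rangle & \text{if $w\in X\cap Y$,}\\
\langle w,u,\ast\rangle & \text{if $w\in X\setminus Y$,}\\
\langle w,\ast,v\rangle & \text{if $w\in Y\setminus X$,}\\
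\langle w,\ast,\ast\rangle & \text{otherwise,}
\end{cases}$$
where distinct triples denote distinct constants not in~$q$.
For $M\subseteq E$, let $W_M\defeq\bigcup_{e\in M}\theta_e(q)$.
Let $\pi$ map each triple to its first coordinate, and each constant of $q$ to itself.
Then $\pi(\theta_e(A))=A$ for all $A\in q$.

Since $\pi$ maps key-equal facts to key-equal atoms and $q$ is minimal, each block of $W_E$ consists of images of a single atom~$A$.
If the key of $A$ is $x$, these images form one block $\block{A}{u}\defeq\{\theta_e(A)\mid e\text{ is incident to }u\}$ for each $u\in U$.
If the key is $y$, they likewise form one block $\block{A}{v}$ for each $v\in V$.
All other blocks are singletons.
Indeed, suppose that $A$ has key $s\notin\{x,y\}$.
If $A$ contains a variable of~$X$, then $s$ is loose and is equal or adjacent to that variable, so $s\in X$.
The same holds for~$Y$.
Hence $\theta_e(s)$ determines $\theta_e(A)$.

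For $t\geq n$, obtain $\db_t$ from $W_E$ by enlarging each of the $n$ blocks $\block{G}{v}$ to size exactly~$t$.
Every non-key position of an added fact holds a fresh constant, which occurs nowhere else in $\db_t$ or~$q$.
This is possible because $\card{\block{G}{v}}\leq n$ and the complex atom $G$ has a non-key position.
Extend $\pi$ by mapping each fresh constant to the term at the same position of~$G$.
Then $\pi$ maps every added fact to $G$, so $\pi(\db_t)\subseteq q$.

\step{The repairs that satisfy $q$.}
We claim that for every repair $\rep$ of $\db_t$,
\begin{equation}\label{eq:witness}
\rep\models q\iff\theta_e(q)\subseteq\rep\text{ for some }e\in E.
\end{equation}
Only the implication $\implies$ needs a proof.
Let $\mu$ be a valuation with $\mu(q)\subseteq\rep$.
The substitution $\sigma\defeq\pi\circ\mu$ maps $q$ into $q$, hence onto $q$ by minimality.
Every variable of $q$ is then the image of a variable, so $\sigma$ permutes $\vars{q}$.
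Replacing $\mu$ with $\mu\circ\sigma^{-1}$ leaves $\mu(q)$ unchanged and ensures that $\pi(\mu(A))=A$ for all $A\in q$.

It follows that no atom other than $G$ is mapped to an added fact.
Neither is~$G$: by freshness, its non-key terms would have to be variables that occur only once in~$q$, whereas $G$ is complex.
So for every $A\in q$, there is an edge $e_A$ with $\mu(A)=\theta_{e_A}(A)$.
Let $e_F=(u,v)$.
If two variables of $X$ occur in a common atom~$A$, their $\mu$-values have the same second coordinate, namely the endpoint of $e_A$ in~$U$.
Since $X$ is connected and contains the variable $x$ of~$F$, this coordinate is $u$ throughout~$X$.
Similarly, since $Y$ is connected and contains the variable $z$ of~$F$, the third coordinate is $v$ throughout~$Y$.
Thus $\mu=\theta_{e_F}$, which proves~\eqref{eq:witness}.

\step{The count.}
If $W_M$ is inconsistent, no repair of $\db_t$ includes it.
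Otherwise, the number of repairs that include $W_M$ is the product of the sizes of the blocks disjoint from~$W_M$.
This product is $c_M\,t^{d_M}$, where $d_M$ is the number of vertices of $V$ not covered by~$M$, and $c_M$, the contribution of the blocks of atoms other than~$G$, is independent of~$t$.
By~\eqref{eq:witness} and inclusion-exclusion, the number of repairs of $\db_t$ that falsify $q$ is
$$P(t)\defeq\sum_{\substack{M\subseteq E\\ W_M\text{ consistent}}}(-1)^{\card{M}}\,c_M\,t^{d_M},$$
a polynomial in $t$ of degree at most~$n$.

Let $M$ be a set in this sum with $d_M=0$.
It cannot contain distinct edges $(u,v)$ and $(u,v')$, because the two images of $F$ would agree on the key $x\notin Y$ and differ on $z\in Y$.
As $M$ covers~$V$ and $\card{U}=\card{V}$, it is a perfect matching.
Conversely, if $M$ is a perfect matching, then $W_M$ contains exactly one fact of every block $\block{A}{u}$ and of every block $\block{A}{v}$.
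The remaining blocks are singletons, so $W_M$ is consistent, $d_M=0$, and $c_M=1$.
Consequently,
$$P(0)=(-1)^n\cdot(\text{number of perfect matchings}).$$

The total number of repairs of $\db_t$ is the product of its block sizes, so one call to $\sharpCQA{q}$ yields~$P(t)$.
We make this call for $t=n,\dots,2n$ and recover $P(0)$ by interpolation, all in polynomial time.
The lemma now follows from Valiant's theorem.
\end{proof}

\begin{lemma}\label{lem:easy}
If a query $q\in\skBCQ$ has no clash, then $\sharpCQA{q}$ is in $\FP$.
\end{lemma}
\begin{proof}
Let $\db$ be the input.
A block whose relation name is not in $q$ just multiplies the answer by its size, so we may assume that there are no such blocks.

\step{The anchored variables.}
Let $q_0$ be the set of atoms of $q$ with an anchored key; its variables are exactly the anchored variables.
If two valuations map $q_0$ into the same repair and agree on the key of an atom of $q_0$, then they agree on that whole atom.
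By induction, any two valuations that map $q_0$ into the same repair agree on $\vars{q_0}$.
Hence every repair that satisfies $q$ satisfies $\theta(q)$ for exactly one map $\theta$ from $\vars{q_0}$ to the constants of~$\db$, and the other repairs do so for none.
There are polynomially many such maps.
It thus suffices to fix one, and to count the repairs that satisfy $p\defeq\theta(q)$.

\step{The components.}
Suppose that $\theta(A)$, with $A\in q$, contains a variable and is complex in~$p$.
That variable is loose, so $A\notin q_0$.
Moreover, $A$ is complex in~$q$: otherwise its non-key terms would be variables occurring only once in $q$, hence not in~$q_0$, and they would still be variables occurring only once in~$p$.
Since $q$ has no clash, it follows that two complex atoms of $p$ that share a variable have the same key.

Call two atoms of $p$ adjacent if they share a variable, and let $p_1,\dots,p_k$ be the connected components.
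A repair satisfies $p$ if and only if it satisfies every~$p_i$.
A shortest path between two complex atoms contains only complex atoms, because the two neighbors of a non-complex atom would both contain its key variable and so be adjacent.
Therefore, \emph{all complex atoms of one component have the same key.}

\step{The count.}
For each constant $a$ that is a key in $\db$, let $\db^a$ be the set of all facts of $\db$ with key~$a$, whatever their relation name.
A repair $\rep$ of $\db$ amounts to an independent choice of a repair $\rep^a$ of each~$\db^a$.
Say that a repair $\locrep$ of $\db^a$ \emph{supports} $p_i$ if some valuation maps the complex atoms of $p_i$ into~$\locrep$, and its other atoms into~$\db$.
Then
\begin{equation}\label{eq:local}
\rep\models p_i\iff\rep^a\text{ supports }p_i\text{ for some }a.
\end{equation}
The implication $\implies$ holds because the complex atoms of $p_i$ have the same key (if there are none, any $a$ will do).
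For the converse, let $\mu$ witness the support.
For every non-complex atom $A\in p_i$, the repair $\rep$ contains a fact key-equal to~$\mu(A)$.
The non-key terms of $A$ are variables that occur only once in~$p$, so we can redefine $\mu$ on them to map $A$ to that fact, without affecting any other atom.

For $I\subseteq\{1,\dots,k\}$, let $N(a,I)$ be the number of repairs of $\db^a$ that support no $p_i$ with $i\in I$.
By~\eqref{eq:local}, exactly $\prod_a N(a,I)$ repairs of $\db$ falsify all $p_i$ with $i\in I$.
By inclusion-exclusion, the number of repairs that satisfy $p$ is
$$\sum_{I\subseteq\{1,\dots,k\}}(-1)^{\card{I}}\prod_{a}N(a,I).$$
Each $\db^a$ has at most $\card{q}$ blocks, and hence at most $\card{\db}^{\card{q}}$ repairs.
Support can be tested by trying polynomially many valuations, and $k\leq\card{q}$.
So the sum can be evaluated in polynomial time.
\end{proof}

It remains to replace an arbitrary query with a minimal one.

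\begin{theorem}[\mbox{\cite[Theorem~3]{MW14}}]
For every $q\in\skBCQ$, the problem $\sharpCQA{q}$ is in $\FP$ or $\sharpP$-hard, and there is an algorithm that, given~$q$, determines which case applies.
\end{theorem}
\begin{proof}[Direct proof]
As long as $q$ is not minimal, apply one of the following steps.
\begin{itemize}
\item
Suppose that $q$ has distinct key-equal atoms $A$ and $B$.
Every valuation that maps $q$ into a consistent database unifies $A$ and~$B$.
If they have no unifier, then $\sharpCQA{q}$ is the zero function, which is in $\FP$, and we stop.
Otherwise, replace $q$ with $\sigma(q)$, where $\sigma$ is a most general unifier of $A$ and~$B$.
\item
If $\sigma(q)\subsetneq q$ for some substitution $\sigma$, replace $q$ with $\sigma(q)$.
\end{itemize}
Each replacement is computable, lowers the number of atoms, and does not change which consistent databases satisfy the query.
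Unless we stop early, we thus reach a minimal query that defines the same counting problem.
Whether it has a clash can be checked by inspection.
If it does, the problem is $\sharpP$-hard by Lemma~\ref{lem:hard}.
If it does not, the problem is in $\FP$ by Lemma~\ref{lem:easy}.
\end{proof}

\end{document}
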